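\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\supp}{\operatorname{supp}}

\title{Sharp $\ell_\infty$ Bounds for Support Detection and Root Finding in High-dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable selection calls for estimates that are accurate in every coordinate. We study the $\ell_\infty$ error of GSDAR, the support detection and root finding algorithm for sparse generalized linear models, with $n$ observations, $p$ correlated Gaussian predictors and active sets of size $T$. The existing bound is at least of order $\sqrt{T\log p/n}$ once its constants are made explicit. We lower it to $\sqrt{\log p/n}+T\log p/n$ and show that the second term, a selection bias, does occur. We then remove this bias by cutting the active set at a small gap in the ordered scores. After $O(\log n)$ steps the error has the optimal order $\sqrt{\log p/n}$, provided that $n$ exceeds $T$ by a polylogarithmic factor. For nonlinear models such as logistic regression, this holds up to a common scale factor close to one. The method is deterministic, uses the whole sample at every step, and needs no minimum signal strength.

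\bigskip
\noindent\textbf{Running title: Gap-GSDAR}
\end{abstract}

\section{Introduction}
Consider independent observations $(x_i,y_i)$, $i=1,\dots,n$, from a generalized linear model (GLM). Given $x_i\in\R^p$, the response has density proportional to $\exp\{y\theta_i-\psi(\theta_i)\}$ with respect to a fixed measure, where $\theta_i=x_i^\top\beta^*$. The linear model has $\psi(\theta)=\theta^2/2$ and the logistic model has $\psi(\theta)=\log(1+e^\theta)$. If $p\ge n$ and $\beta^*$ has at most $K$ nonzero entries, a natural starting point is
\begin{equation}\label{eq:l0}
\min_{\|\beta\|_0\le T}\ \mathcal L(\beta),\qquad
\mathcal L(\beta)=\frac1n\sum_{i=1}^n\{\psi(x_i^\top\beta)-y_ix_i^\top\beta\}.
\end{equation}

Hard thresholding pursuit \cite{foucart,ylz} and SDAR \cite{sdar} approach \eqref{eq:l0} by alternately selecting $T$ variables and refitting on them. Their $\ell_2$ theory is well developed; see for example \cite{jtk}. Huang, Jiao, Kang, Liu, Liu and Lu \cite{gsdar} introduced the GLM version, GSDAR. Their main theorem states that its $\ell_\infty$ error decreases geometrically to a multiple of $L^{-1}\sqrt{\log p/n}$, where $L$ is a restricted invertibility constant. For standardized predictors $L$ is always $O(T^{-1/2})$ (Remark~\ref{rem:L}), so this guarantee is no smaller than the $\ell_2$ rate. Bounds of order $\sqrt{\log p/n}$ for these algorithms are known in the linear model under mutual coherence \cite{sdar}, which for random designs requires $n\gtrsim K^2\log p$, or when $T=K$ and all nonzero coefficients are large \cite{zlwy}.

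For other estimators in the linear model, the quadratic sample size is known to be unnecessary. Bellec and Zhang \cite[Theorem 5.1]{bz} obtained the rate $\sqrt{\log p/n}$ for the Lasso, with nearly linear sample size, under Gaussian designs whose precision matrix has bounded absolute row sums; see also \cite{jm}. Chen, Li, Tian and Zhu \cite{cltz} obtained it for designs with i.i.d.\ entries, by splitting the sample among a hard thresholding stage, a screening stage and a refitting stage. For nonlinear GLMs with unknown design covariance, the coordinatewise results of this order that we know require $n\gtrsim K^2$ or a minimum signal condition, as in \cite{vdg,lw}.

In this paper we prove two results for correlated Gaussian designs. First, the $\ell_\infty$ error of GSDAR is $O(\sqrt{\log p/n}+T\log p/n)$ as soon as $n\gtrsim T\log p$, and the second term is attained for every step size below one. Second, a small change in the support detection step, which discards near ties, gives the rate $\sqrt{\log p/n}$ when $n\gtrsim T(\log^2p+\log^4n)$. In nonlinear models the second result holds up to a scale factor and under a condition on the largest coefficients. To our knowledge, this is the first such bound, with nearly linear sample size and arbitrarily weak coefficients, for a hard thresholding method that reuses its sample. It also appears to be the first for logistic regression with unknown design covariance.

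Section~\ref{sec:alg} derives the modified algorithm. Section~\ref{sec:theory} states the error bounds and their consequence for support recovery. Section~\ref{sec:adapt} treats unknown sparsity, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Derivation of Gap-GSDAR}\label{sec:alg}
We begin with notation. The matrix $X$ has rows $x_i^\top$, and $A^*=\supp(\beta^*)$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix, $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$ are the maximum absolute row sum, the Frobenius norm and the nuclear norm. For $v\in\R^p$, let $|v|_{(m)}$ be its $m$-th largest absolute entry and $\Top_m(v)$ the indices of the $m$ largest, with ties broken by index. Let $\|v\|_{2,m}=\|v_{\Top_m(v)}\|$, and let $v|_A$ be $v$ with the entries outside $A$ set to zero. Throughout, $p\ge n$, $K\ge1$ and
\[
d(\beta)=-\nabla\mathcal L(\beta),\qquad \lambda=\sqrt{\log p/n}.
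\]

GSDAR with step size $\tau$ starts from $\beta^0=0$. With $d^k=d(\beta^k)$, it computes
\begin{equation}\label{eq:gsdar}
v^k=\beta^k+\tau d^k,\qquad A^k=\Top_T(v^k),\qquad
\beta^{k+1}=\mathop{\rm argmin}_{\supp(\beta)\subseteq A^k}\mathcal L(\beta).
\end{equation}
If one coefficient is badly fitted at step $k$, the spare places in $A^k$ go to predictors that happen to be correlated with its column. Each of them absorbs a small part of that coefficient, and these parts add up. The scores of such predictors are tightly packed, which suggests accepting a cut only where there is a gap. Set
\begin{equation}\label{eq:eta}
D_k=\|d^k\|_\infty+\lambda,\qquad
\eta_k=\frac{D_k}{\sqrt{nT}}+\frac{D_k^2}{\sqrt n},
\end{equation}
and
\begin{equation}\label{eq:Tk}
T_k=\max\{1\le m\le T:\ |v^k|_{(m)}-|v^k|_{(m+1)}\ge\eta_k\},
\end{equation}
with $T_k=0$ if there is no such $m$. This rule is stable, and it does not discard large scores.

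\begin{lemma}\label{lem:gap}
Let $A^k=\Top_{T_k}(v^k)$.

(i) If $\|v-v^k\|_\infty<\eta_k/2$, then $\Top_{T_k}(v)=A^k$.

(ii) For $0\le m\le T$, $\max_{j\notin A^k}|v^k_j|\le|v^k|_{(m+1)}+m\eta_k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:easy}.
\end{proof}

Algorithm~\ref{alg:gap} summarizes the procedure.

\begin{algorithm}[ht]
\caption{Gap-GSDAR}\label{alg:gap}
\begin{algorithmic}[1]
\STATE Input: $T$, $\tau$, number of steps $N\ge1$. Set $\beta^0=0$.
\FOR{$k=0,\dots,N-1$}
\STATE $d^k=-\nabla\mathcal L(\beta^k)$, $v^k=\beta^k+\tau d^k$.
\STATE Compute $T_k$ from \eqref{eq:eta}--\eqref{eq:Tk} and set $A^k=\Top_{T_k}(v^k)$.
\STATE $\beta^{k+1}=\mathop{\rm argmin}\{\mathcal L(\beta):\supp(\beta)\subseteq A^k\}$.
\ENDFOR
\STATE Output: $\beta^N$.
\end{algorithmic}
\end{algorithm}

A step costs the same as a step of GSDAR, and the two steps agree when the $T$-th and $(T+1)$-th scores differ by at least $\eta_k$. In either algorithm the iterates are constant once two successive active sets coincide, so the computation may stop there.

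\section{Theoretical Properties}\label{sec:theory}
For a positive definite $\Sigma$ and $A\subseteq\{1,\dots,p\}$, let $S_A$ be $(\Sigma_{AA})^{-1}$ padded with zeros to size $p\times p$, and let $\Pi_A=I-S_A\Sigma$. For the norm $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$, this is the orthogonal projection whose kernel consists of the vectors supported on $A$. We use the following conditions, with constants $R,U\ge1$.

\begin{enumerate}
\item[(C1)] $0<\psi''\le1$ and $|\psi'''|\le R$ on $\R$. Moreover $\|\beta^*\|_0\le K$ and $\|\beta^*\|\le R$.
\item[(C2)] The $x_i$ are i.i.d.\ $\mathcal N(0,\Sigma)$, with $\|\Sigma\|_\infty\le U$ and $\|S_A\|_\infty\le U$ for all $A$. For each $t_0\in(0,1/U]$ there is an integer $m=m(t_0)$ such that
\[
\|\Pi_{A_m}(I-t_m\Sigma)\cdots\Pi_{A_1}(I-t_1\Sigma)\|_\infty\le1/2
\]
for all sets $A_1,\dots,A_m$ and all $t_1,\dots,t_m\in[t_0,1/U]$.
\item[(C3)] Either the model is linear, or $\|\beta^*_J\|\ge1/R$, where $J=\{j:|\beta^*_j|\ge\|\beta^*\|_\infty/R\}$.
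\end{enumerate}

Condition (C2) concerns only the population covariance, and it holds with constants free of $p$ and $T$ in standard examples.

\begin{lemma}\label{lem:examples}
Let $L\in(0,1]$. Suppose that either

(a) $\Sigma_{jj}\le1/L$ and $\Sigma_{jj}-\sum_{l\ne j}|\Sigma_{jl}|\ge L$ for all $j$, or

(b) $\Sigma\succeq LI$ and $|\Sigma_{jl}|\le L^{-1}e^{-L|j-l|}$ for all $j,l$.

\noindent Then $\Sigma$ satisfies (C2), with $U$ and $m(\cdot)$ depending only on $L$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:easy}.
\end{proof}

\begin{remark}
Condition (C1) covers linear and logistic regression. Case (b) includes the autoregressive designs simulated in \cite{gsdar}, for every correlation in $(-1,1)$. Condition (C3) restricts only the largest coefficients. It holds if one coefficient is at least $1/R$ in size, or if $\|\beta^*\|\ge1/R$ and the nonzero coefficients are within a factor $R$ of each other. Adding arbitrarily weak coefficients preserves it.
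\end{remark}

From now on $\tau\in(0,1/U]$ is fixed. The positive constants $c,C,C_0,C_1$ and $\xi\in(0,1)$ depend only on $\psi,R,U,m(\cdot)$ and $\tau$. The values of $c$, $C$ and $\xi$ may change between occurrences.

\subsection{$\ell_\infty$ error bounds}
The first theorem concerns GSDAR without modification.

\begin{theorem}\label{th:gsdar}
Let $\beta^k$ be the iterates \eqref{eq:gsdar}.

(i) Assume (C1), (C2), $T\ge C_0K$ and $n\ge C_0T\log p$. With probability at least $1-C/p$, for all $k\ge0$,
\[
\|\beta^k-\beta^*\|_\infty\le C\xi^k\|\beta^*\|+C\sqrt{\frac{\log p}n}+C\,\frac{T\log p}n .
\]

(ii) Let $\tau_0\in(0,1)$. There are $\vartheta\in(0,1)$ and $c,C>0$, depending only on $\tau_0$, with the following property. Take the linear model with $\Sigma=I$ and $\beta^*=\vartheta e_1$, and let $\tau\le\tau_0$, $2\le T\le\sqrt p$ and $n\ge CT\log p$. With probability at least $1-C/p$, for all $k\ge1$,
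\[
\|\beta^k-\beta^*\|_\infty\ge c\,\frac{T\log p}n-C\sqrt{\frac{\log p}n}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gsdar}.
\end{proof}

\begin{remark}\label{rem:L}
Theorem 3.1 of \cite{gsdar} assumes that the Hessians $H$ of $\mathcal L$ satisfy $\Delta^\top H\Delta\ge L\|\Delta\|_1\|\Delta\|_\infty$ for $2T$-sparse $\Delta$, and its statistical error is a constant times $\lambda/L$. Let $\Delta$ have one entry $\pm1$ and $T$ entries $\pm T^{-1/2}$. Averaging over the signs gives $L\le2T^{-1/2}\max_jH_{jj}$. For standardized predictors that error is therefore at least of order $\sqrt T\lambda$, and part (i) improves it by the factor $T^{-1/2}+\sqrt{T\log p/n}$. Part (i) also allows a constant step size and has a constant contraction factor, whereas \cite{gsdar} needs $\tau=O(1/T)$ and has a factor that tends to one as $T$ grows. On the other hand, \cite{gsdar} allows sub-Gaussian rows, any $T\ge K$ and any $\|\beta^*\|$. Relaxing the sparsity level to $T\ge C_0K$ follows \cite{jtk}.
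\end{remark}

In the setting of part (ii), GSDAR has error $O(\lambda)$ only if $n\gtrsim T^2\log p$. Our main result shows that the gap rule removes this requirement.

\begin{theorem}\label{th:main}
Assume (C1)--(C3), $T\ge C_0K$ and
\begin{equation}\label{eq:n}
n\ge C_0T\ell^2,\qquad \ell=\log p+N\log n .
\end{equation}
With probability at least $1-C/p$, the iterates of Algorithm~\ref{alg:gap} have the following properties.

(i) There are scalars $a_k\in[1/C,C]$ such that, for $0\le k\le N$,
\[
\|\beta^k-a_k\beta^*\|_\infty\le C\xi^k\|\beta^*\|_\infty+C\sqrt{\frac{\log p}n}.
\]
In the linear model $a_k=1$.

(ii) If $C\log n\le k\le N$, then $|a_k-1|\le C(\lambda+T\lambda^2)$, and hence
\[
|\beta^k_j-\beta^*_j|\le C\sqrt{\frac{\log p}n}+C\,\frac{T\log p}n\,|\beta^*_j|,\qquad j=1,\dots,p.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
For $N\asymp\log n$, condition \eqref{eq:n} reads $n\gtrsim T(\log^2p+\log^4n)$. The order $\lambda$ is minimax optimal in the linear model, by Fano's inequality applied to the vectors $c\lambda e_j$. The scale factor has no effect on signs or on variable selection. It can be omitted when $\|\beta^*\|_\infty\lesssim1/(T\lambda)$, for instance when $T\asymp K$ and there are $K$ coefficients of comparable size. A multiplicative bias is present in logistic maximum likelihood even without selection \cite{sc}.
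\end{remark}

\begin{remark}
A union bound over active sets costs $T\log p$, and this is the source of the last term in Theorem~\ref{th:gsdar}(i). To avoid it, we shift $X$ along a data-dependent direction of rank one. If some coordinate had a large error, this shift would greatly increase the Gaussian density. Thanks to the gaps, however, all the active sets can be recovered from the shifted matrix and $O(N\log n)$ extra bits, and this limits the possible increase. Checking that the gaps survive the shift is itself an $\ell_\infty$ problem of the same kind, which we solve by a self-bounding recursion.

Several ingredients come from earlier work. Gaps between ordered scores are used for stability by Yuan and Li \cite{yl}, who assume them along a population trajectory, and in private model selection \cite{st}. Counting bits is the description length principle of \cite{dwork}. Moving the data within a selection event is the basis of \cite{lee}. The change of variables is the finite-dimensional case of Ramer's formula \cite{ramer}. The rank-one decomposition of the design and the trace correction follow \cite{jm,bz}, and proportionality of coefficients under Gaussian designs goes back to \cite{brillinger}.
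\end{remark}

\subsection{Support recovery}
\begin{theorem}\label{th:supp}
On the event of Theorem~\ref{th:main}, let $C_1\log n\le k\le N$, $t\ge C_1\lambda$ and $\widehat A=\{j:|\beta^k_j|>t\}$. Then
\[
\{j:|\beta^*_j|\ge C_1t\}\subseteq\widehat A\subseteq A^*,
\]
and $\beta^k$ has the correct signs on $\widehat A$. In particular, if $\min_{j\in A^*}|\beta^*_j|\ge C_1t$, refitting on $\widehat A$ gives the oracle estimator.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:supp}.
\end{proof}

\begin{remark}
Theorem 3.2 of \cite{gsdar} requires every nonzero coefficient to exceed a multiple of $\lambda/L\gtrsim\sqrt{T\log p/n}$. The exact recovery result of \cite{zlwy} reaches the level $\sqrt{\log p/n}$ in the linear model, again for all nonzero coefficients at once. Theorem~\ref{th:supp} detects each coefficient above that level, with no false positives, however small the others are.
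\end{remark}

\section{Adaptive Gap-GSDAR}\label{sec:adapt}
When $K$ is unknown, \cite{gsdar} computes a path in $T$ and selects a point on it. The bound in Theorem~\ref{th:main}(i) does not grow with $T$, so for our purposes one run suffices. Take
\[
N=\lceil\log n\,\log\log n\rceil,\qquad T=\Big\lfloor\frac n{\ell^2\log\log n}\Big\rfloor .
\]
For $n$ above a constant, \eqref{eq:n} holds and $N\ge C_1\log n$. Theorems~\ref{th:main} and~\ref{th:supp} then apply to the same output for every $K\le T/C_0$. Only the bound on $|a_N-1|$ is weakened by taking $T$ larger than necessary.

\section{Conclusion}\label{sec:concl}
We have identified a selection bias of order $T\log p/n$ in the $\ell_\infty$ error of GSDAR and shown that cutting the active set at a gap removes it. The resulting algorithm attains the order $\sqrt{\log p/n}$, up to scale in nonlinear models, with a sample size nearly linear in the sparsity.

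Some questions remain. Our proofs use a Gaussian design, bounded $\psi''$ and bounded $\|\beta^*\|$. In the linear model, the logarithmic factor in \eqref{eq:n} is larger than those of \cite{bz,cltz}. We also do not know whether (C3) can be dropped, or whether GSDAR needs any modification in the boundary case $\Sigma=I$, $\tau=1$ of the linear model.

\begin{thebibliography}{99}
\bibitem{bz} P.~C. Bellec and C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. \emph{Bernoulli}, 28, 2022. arXiv:1902.08885.
\bibitem{brillinger} D.~R. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth, 1983.
\bibitem{cltz} Z.~Chen, J.~Li, K.~Tian and Y.~Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.
\bibitem{ct} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.
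\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.
\bibitem{foucart} S.~Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM J. Numer. Anal.}, 49, 2011.
\bibitem{gsdar} J.~Huang, Y.~Jiao, L.~Kang, J.~Liu, Y.~Liu and X.~Lu. A support detection and root finding approach for learning high-dimensional generalized linear models. arXiv:2001.05819, 2020.
\bibitem{sdar} J.~Huang, Y.~Jiao, Y.~Liu and X.~Lu. A constructive approach to $L_0$ penalized regression. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{jtk} P.~Jain, A.~Tewari and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{NIPS}, 2014.
\bibitem{jm} A.~Javanmard and A.~Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.}, 46, 2018.
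\bibitem{lee} J.~D. Lee, D.~L. Sun, Y.~Sun and J.~E. Taylor. Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.}, 44, 2016.
\bibitem{lw} P.-L. Loh and M.~J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.}, 45, 2017.
\bibitem{ramer} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 15, 1974.
\bibitem{st} A.~Smith and A.~Thakurta. Differentially private feature selection via stability arguments, and the robustness of the lasso. In \emph{COLT}, 2013.
\bibitem{sc} P.~Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA}, 116, 2019.
\bibitem{vdg} S.~van de Geer, P.~B\"uhlmann, Y.~Ritov and R.~Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42, 2014.
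\bibitem{vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\bibitem{yl} X.-T. Yuan and P.~Li. Stability and risk bounds of iterative hard thresholding. arXiv:2203.09413, 2022.
\bibitem{ylz} X.-T. Yuan, P.~Li and T.~Zhang. Gradient hard thresholding pursuit. \emph{J. Mach. Learn. Res.}, 18, 2018.
\bibitem{zlwy} Y.~Zhang, Z.~Li, S.~Liu, X.~Wang and J.~Yin. Rethinking hard thresholding pursuit: full adaptation and sharp estimation. arXiv:2501.02554, 2025.
\end{thebibliography}

\newpage
\appendix
\section{Appendix}
Put $\delta=\sqrt T\lambda$ and $d^*=d(\beta^*)$. The constant $C_0$ is chosen last, so $\delta$, $K/T$ and $1/n$ may be assumed smaller than any given constant. By (C2), the eigenvalues of $\Sigma$ lie in $[1/U,U]$, and $\Sigma$, $\Sigma^{-1}$ and $\Pi_A$ have bounded operator norms on $\ell_1$, $\ell_2$ and $\ell_\infty$.

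\subsection{Proofs of Lemmas \ref{lem:gap} and \ref{lem:examples}}\label{app:easy}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Part (i) is trivial if $T_k=0$. Otherwise the absolute scores inside and outside $A^k$ are separated by $\eta_k$, and each moves by less than $\eta_k/2$. In (ii) the left side is $|v^k|_{(T_k+1)}$, so the case $m\le T_k$ is clear. If $m>T_k$, the gaps at ranks $T_k+1,\dots,m$ are all less than $\eta_k$, and we add them up.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
(a) Take $U=2/L$. If $|v_j|=\|v\|_\infty$, then $|(\Sigma v)_j|\ge L\|v\|_\infty$. For $v$ supported on $A$, this gives $\|S_A\|_\infty\le1/L$. For $v=\Pi_Az$ we have $(\Sigma v)_A=0$ and $v_{A^c}=z_{A^c}$, so it gives $\|\Pi_A\|_\infty\le1$. Finally $\|I-t\Sigma\|_\infty\le1-tL$ for $t\le1/U$.

(b) We use the conjugation argument of \cite{ct}. Fix $l$, let $E=\diag(e^{\alpha|j-l|})_{j\le p}$, and write $\widetilde M=EME^{-1}$. Then $|M_{jl}|\le\|\widetilde M\|e^{-\alpha|j-l|}$. For small $\alpha>0$, the absolute row and column sums of $\widetilde\Sigma-\Sigma$ are at most $C\alpha$, so $\|\widetilde\Sigma-\Sigma\|\le C\alpha$. Since $\widetilde S_A$ is the padded inverse of $\widetilde\Sigma_{AA}$, also $\|\widetilde S_A-S_A\|\le C\alpha$. This bounds $\|S_A\|_\infty$ and determines $U$.

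In the operator norm induced by $\|\cdot\|_\Sigma$, each $\Pi_A(I-t\Sigma)$ with $t\in[t_0,1/U]$ has norm at most $1-t_0L$. Its conjugate has norm at most $1-t_0L/2$ if $\alpha$ is small in terms of $t_0$ and $L$. Thus the $(j,l)$ entry of a product of $m$ such matrices is at most $C(1-t_0L/2)^me^{-\alpha|j-l|}$ in absolute value. Sum over $l$ and take $m$ large.
\end{proof}

\subsection{Preliminary lemmas}
Define
\[
\gamma(\beta)=\frac1n\sum_i\psi''(x_i^\top\beta),\qquad
q(\beta)=\gamma(\beta)(\beta-\beta^*)+\Sigma^{-1}\{d(\beta)-d^*\}.
\]
Let $\bar\gamma(\beta)$ and $\bar q(\beta)$ be their expectations for fixed $\beta$. Gaussian integration by parts gives $\E\,x_1\psi'(x_1^\top\beta)=\bar\gamma(\beta)\Sigma\beta$, so
\[
\bar q(\beta)=\{\bar\gamma(\beta^*)-\bar\gamma(\beta)\}\beta^* .
\]
For $z\in\R^n$ put $\rho(z)=y-\psi'(X\beta^*+z)$, with $\psi'$ applied entrywise. Its negative Jacobian is the diagonal matrix $W(z)=\diag\{\psi''(X\beta^*+z)\}$. In the linear model $\rho(z)=\rho(0)-z$, where the noise $\rho(0)$ is independent of $X$.

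\begin{lemma}\label{lem:event}
Let $B$ be a constant. With probability at least $1-C/p$ the following hold.

(a) $\|Xv\|+\|X\Sigma^{-1}v\|\le C\sqrt n\|v\|$ for all $2T$-sparse $v$. Also $\|\rho(0)\|\le C\sqrt n$ and $\|d^*\|_\infty+|\beta^{*\top}d^*|\le C\lambda$.

(b) $\sum_{i\in\mathcal I}(x_i^\top v)^2\ge cn\|v\|^2$ for all $2T$-sparse $v$ and all $\mathcal I$ with $|\mathcal I|\ge0.99n$.

(c) For all $T$-sparse $\beta$ with $\|\beta-\beta^*\|\le B$,
\[
|\gamma(\beta)-\bar\gamma(\beta)|\le C\delta,\qquad
|v^\top\{q(\beta)-\bar q(\beta)\}|\le C(\delta\|\beta-\beta^*\|+1/n),
\]
where $v$ is any $T$-sparse unit vector or $v=\Sigma\beta^*$. Among these bounds, only (c) depends on $B$.
\end{lemma}
\begin{proof}
The singular values of an $m\times s$ standard Gaussian matrix, $m\ge s$, are within $\sqrt s+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{vershynin}. Take $t=\sqrt n/2$ and a union bound over at most $p^{2T}$ supports and $e^{0.06n}$ sets $\mathcal I$. This gives (b) and the first claim of (a). Since $\psi''\le1$, the entries of $\rho(0)$ are independent and $1$-sub-Gaussian given $X$, which gives the rest of (a).

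For fixed $\beta$ and $v$, $\gamma(\beta)$ is an average of i.i.d.\ bounded variables, and $v^\top q(\beta)$ is an average of i.i.d.\ variables of sub-exponential norm at most $C\|\beta-\beta^*\|$. By Bernstein's inequality \cite[Corollary 5.17]{vershynin}, their deviations exceed $t$ and $t\|\beta-\beta^*\|$, respectively, with probability at most $2e^{-cnt^2}$ for $t\le1$. On each support take a $1/n$-net for $\beta$ and a $1/2$-net for $v$. There are at most $e^{CT\log p}$ pairs, so $t=C\delta$ suffices. By (a), both functions and their means are $C$-Lipschitz in $\beta$ on each support. This proves (c).
\end{proof}

We work on this event from now on. We will perturb the design while keeping the function $\rho$ fixed. For $Y\in\R^{n\times p}$, $|A|\le T$ and $o\in\R^p$, let $h(Y,A,o)$ be the solution of
\begin{equation}\label{eq:root}
(\beta^*+h)_{A^c}=0,\qquad \{Y^\top\rho(Yh)/n+o\}_A=0,
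\end{equation}
whenever a solution exists and the columns of $Y$ indexed by $A$ are linearly independent. It is unique by strict convexity. By the implicit function theorem it is smooth in $(Y,o)$, on an open domain. The maximum likelihood estimator on $A$ is $\beta^*+h(X,A,0)$.

\begin{lemma}\label{lem:root}
Let $\|Y-X\|\le2(1+R)$, $\|o\|\le(1+R)\lambda$ and $|A|\le T$.

(i) For each constant $B$ there is $c_B>0$ such that $\tr W(Yh)\ge c_Bn$ and $v^\top Y^\top W(Yh)Yv\ge c_Bn\|v\|^2$ for all $2T$-sparse $v,h$ with $\|h\|\le B$.

(ii) The solution $h=h(Y,A,o)$ exists, and $\|h\|\le C(\|\beta^*_{A^c}\|+\delta)\le C$.

(iii) If $Y=X$, $o=0$ and $d=d(\beta^*+h)$, then $\|d\|_{2,2T}\le C(\|h\|+\delta)$ and $\|h\|\le C\sqrt T(\|d\|_\infty+\lambda)$.
\end{lemma}
\begin{proof}
For large $n$, the bounds on $Xv$ in Lemma~\ref{lem:event}(a),(b) hold for $Yv$ with other constants. Since $\|X\beta^*+Yh\|\le C(1+B)\sqrt n$, at least $0.99n$ entries of this vector are bounded by $10C(1+B)$. On that range $\psi''$ is bounded below, which gives (i).

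Let $\Phi$ be the convex function with $\Phi(0)=0$ and $\nabla\Phi(h)=-Y^\top\rho(Yh)/n-o$. We have $\|\nabla\Phi(0)\|_{2,2T}\le C\delta$. By (i) with $B=1$ and convexity, every $h$ supported on $A\cup A^*$ satisfies
\[
c\min(\|h\|,\|h\|^2)-C\delta\|h\|\le\Phi(h)\le C\|h\|^2+C\delta\|h\|.
\]
Hence $\Phi$ has a minimizer subject to the first equation in \eqref{eq:root}. Comparison with the feasible point $-\beta^*|_{A^c}$ gives first $\|h\|\le C$ and then (ii).

The first bound in (iii) follows from Lemma~\ref{lem:event}(a) and $\psi''\le1$. The second follows from $c\|h\|^2\le h^\top(d^*-d)\le\sqrt{2T}\,\|h\|\,\|d^*-d\|_\infty$.
\end{proof}

This proof did not use Lemma~\ref{lem:event}(c). We fix $B$ there to be the constant bound on $\|h\|$ in (ii).

For either algorithm set $A^{-1}=\emptyset$ and
\[
h^k=\beta^k-\beta^*,\quad \gamma_k=\gamma(\beta^k),\quad \Pi_k=\Pi_{A^{k-1}},\quad f^k=\Pi_k\beta^*,\quad P_k=\gamma_k^{-1}(I-\Pi_k)+\tau\Sigma\Pi_k .
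\]
By Lemma~\ref{lem:root}, $\gamma_k\in[c,1]$. Since $f^k$ agrees with $\beta^*$ outside $A^{k-1}$,
\begin{equation}\label{eq:hf}
\|h^k\|\le C\min(\|f^k\|,\sqrt K\|f^k\|_\infty)+C\delta .
\end{equation}
At least $T/2$ of the $T+1$ largest entries of $v^k$ lie outside $A^*$, where $v^k=h^k+\tau d^k$. With Lemma~\ref{lem:root}, this gives
\begin{equation}\label{eq:order}
|v^k|_{(T+1)}\le C(\|h^k\|/\sqrt T+\lambda),\qquad \|v^k\|_{2,T+1}\le C .
\end{equation}

\begin{lemma}\label{lem:dec}
For a scalar $a\ne0$, let $\nu^k=q(\beta^k)-\gamma_k(a-1)\beta^*+\Sigma^{-1}d^*$. Then
\begin{gather}
\beta^k-a\beta^*=-af^k+\gamma_k^{-1}(I-\Pi_k)\nu^k,\qquad
d^k=a\gamma_k\Sigma f^k+\Sigma\Pi_k\nu^k,\label{eq:dec}\\
f^{k+1}=\Pi_{k+1}(I-\tau\gamma_k\Sigma)f^k+a^{-1}\Pi_{k+1}\big(v^k|_{(A^k)^c}-P_k\nu^k\big).\label{eq:rec}
\end{gather}
Suppose that at each step $s<k$, for some choice of $a$, the last term of \eqref{eq:rec} has sup-norm at most $\epsilon\|f^s\|_\infty+z_s$, where $\epsilon$ is a sufficiently small constant. Then
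\begin{equation}\label{eq:unroll}
\|f^k\|_\infty\le C\xi^k\|\beta^*\|_\infty+C\sum_{s<k}\xi^{k-1-s}z_s .
\end{equation}
\end{lemma}
\begin{proof}
By the definition of $q$, $\nu^k=\gamma_k(\beta^k-a\beta^*)+\Sigma^{-1}d^k$. Since $\beta^k$ is supported on $A^{k-1}$ and $d^k$ vanishes there, $\Pi_k\beta^k=0$ and $\Pi_k\Sigma^{-1}d^k=\Sigma^{-1}d^k$. Applying $\Pi_k$ and $I-\Pi_k$ gives \eqref{eq:dec}. Hence $v^k=a\beta^*-a(I-\tau\gamma_k\Sigma)f^k+P_k\nu^k$, and applying $\Pi_{k+1}$ gives \eqref{eq:rec}.

By (C2), a product of $m$ of the matrices $\Pi_{s+1}(I-\tau\gamma_s\Sigma)$ has $\|\cdot\|_\infty$ norm at most $C\xi_0^m$, with $\xi_0<1$. Unrolling \eqref{eq:rec} shows that $\|f^k\|_\infty\le\alpha_k$, where $\alpha_0=C\|\beta^*\|_\infty$ and $\alpha_{s+1}=(\xi_0+C\epsilon)\alpha_s+Cz_s$. This is \eqref{eq:unroll}.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $\bar a_k=1+\{\bar\gamma(\beta^*)-\bar\gamma(\beta^k)\}/\gamma_k$. Then $\bar a_k\in[c,C]$ and
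\[
|\bar a_k-1|\,\|\beta^*\|\le C(\lambda+\delta^2+\|h^k\|^2).
\]
\end{lemma}
\begin{proof}
We drop the index $k$. The first claim follows from $\gamma\bar a=\bar\gamma(\beta^*)+O(\delta)$. With $Z$ standard normal, $\bar\gamma(\beta)=\E\psi''(\|\beta\|_\Sigma Z)$ is Lipschitz in $\|\beta\|_\Sigma$. Hence
\[
|\bar a-1|\,\|\beta^*\|\le C\big|\|\beta\|_\Sigma^2-\|\beta^*\|_\Sigma^2\big|\le C(|h^\top\Sigma\beta^*|+\|h\|^2).
\]
Since $\beta^\top d=0$, we have $|\beta^{*\top}d|=|h^\top d|\le C\|h\|(\|h\|+\delta)$. Thus $|\beta^{*\top}(d^*-d)|\le C(\lambda+\delta^2+\|h\|^2)$. By Lemma~\ref{lem:event}(c) with $v=\Sigma\beta^*$, the quantity $\beta^{*\top}(d^*-d)$ is within $C(\delta\|h\|+1/n)$ of its population version. For an independent $x\sim\mathcal N(0,\Sigma)$, that version is
\[
\E_x\big[x^\top\beta^*\{\psi'(x^\top\beta)-\psi'(x^\top\beta^*)\}\big]
=\E\big[Z^2\psi''(\|\beta^*\|_\Sigma Z)\big]\,h^\top\Sigma\beta^*+O(\|h\|^2),
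\]
by Taylor's formula and conditioning on $x^\top\beta^*$. The coefficient of $h^\top\Sigma\beta^*$ is at least $c$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:gsdar}}\label{app:gsdar}
\begin{proof}[Proof of (i)]
Use Lemma~\ref{lem:dec} with $a=\bar a_k$. Then $\nu^k=q(\beta^k)-\bar q(\beta^k)+\Sigma^{-1}d^*$, so
\[
\|\nu^k\|_\infty\le C(\delta\|h^k\|+\lambda),\qquad\|\nu^k\|_{2,T}\le C\delta .
\]
As $f^{k+1}=\Pi_{k+1}(\beta^*|_{(A^k)^c})$, we have $\|f^{k+1}\|_1\le C\sqrt K\|f^{k+1}\|$. Take the inner product of \eqref{eq:rec} with $\Sigma f^{k+1}$, and use the elementary inequality $|z^\top\nu|\le(\|z\|+\|z\|_1/\sqrt T)\|\nu\|_{2,T}$. With \eqref{eq:hf} and \eqref{eq:order}, we obtain
\begin{align*}
\|f^{k+1}\|_\Sigma&\le(1-c)\|f^k\|_\Sigma+C\sqrt K\,|v^k|_{(T+1)}+C\delta\\
&\le\big(1-c+C\sqrt{K/T}\big)\|f^k\|_\Sigma+C\delta .
\end{align*}
Therefore $\|h^k\|\le C\xi^k\|\beta^*\|+C\delta$. It follows that $\|\nu^k\|_\infty$ and $|v^k|_{(T+1)}$ are at most $C(\xi^k\|\beta^*\|+\lambda+\delta^2)$. By \eqref{eq:unroll}, the same bound holds for $\|f^k\|_\infty$ after increasing $\xi$. Now \eqref{eq:dec} and Lemma~\ref{lem:scale} give the result.
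\end{proof}

\begin{proof}[Proof of (ii)]
Here $C$ and the implied constants are absolute, and each bound holds with probability $1-O(1/p)$. We choose $\vartheta$ at the end, and then take $\delta/\vartheta$ sufficiently small.

Let $\sigma=(1+\vartheta^2)^{1/2}$, and let $\widetilde X$ be $X$ with its first column multiplied by $\sigma$. Given $y$, the columns of $\widetilde X$ are independent Gaussian vectors with identity covariance and means $\vartheta y/\sigma,0,\dots,0$. Write
\[
\widetilde X=yz^\top/\|y\|+Z,\qquad z=\widetilde X^\top y/\|y\|.
\]
Given $(y,z)$, the columns of $Z$ are independent standard Gaussian vectors in $y^\perp$. We have $\|y\|=\sqrt n\{\sigma+O(\lambda)\}$, $z_1=\sqrt n\{\vartheta+O(\lambda)\}$ and $\max_{j\ge2}|z_j|\le C\sqrt{\log p}$. Hence $A:=A^0$, a function of $z$, consists of the index $1$ and the set $S$ of the $T-1$ largest $|z_j|$ with $j\ge2$. The number of $j\ge2$ with $|z_j|\ge\frac12\sqrt{\log p}$ is binomial with mean at least $p^{3/4}$ for large $p$. As $T\le\sqrt p$,
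\[
z_*:=\min_{j\in S}|z_j|\ge\tfrac12\sqrt{\log p},\qquad
\alpha:=(\|z_S\|^2-T)/n\asymp T\lambda^2,\qquad \|z_A\|\le C\vartheta\sqrt n .
\]

Block inversion in an orthonormal basis that starts with $z_A/\|z_A\|$ gives
\[
(Z_A^\top Z_A)^{-1}z_A=(z_A+\|z_A\|\varphi)/\chi,\qquad\varphi\perp z_A .
\]
Here $\chi\sim\chi^2_{n-T}$ is the residual sum of squares, and $-\varphi$ the coefficient vector, in the regression of the first rotated column on the others. Given those others, $\varphi$ is centered Gaussian with covariance of norm at most $C/n$, so $\|\varphi\|_\infty\le C\lambda$. By the Sherman--Morrison formula, the least squares coefficients of $y$ on $\widetilde X_A$ are
\[
\frac{\|y\|(z_A+\|z_A\|\varphi)}{\chi+\|z_A\|^2},\qquad\text{where }\ \chi+\|z_A\|^2=n\{\sigma^2+\alpha+O(\lambda)\}.
\]
Consequently
\begin{equation}\label{eq:lower}
\beta^1_1=\frac{\vartheta\sigma^2}{\sigma^2+\alpha}+O(\lambda),\qquad
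\min_{j\in A}|\beta^1_j|\ge(1-C\vartheta)\frac{z_*}{\sqrt n}.
\end{equation}

The fitted vector satisfies $\|X\beta^1\|^2=\|y\|^2\|z_A\|^2/(\chi+\|z_A\|^2)\le C\vartheta^2n$. For $j\notin A$ we have $|z_j|\le z_*$, and $Z_j$ is independent of $X\beta^1$ given $(y,z)$. Therefore
\[
|d^1_j|\le\frac{z_*\|y\|+|Z_j^\top X\beta^1|}n\le(1+C\vartheta)\frac{z_*}{\sqrt n}\qquad\text{for all }j\notin A .
\]
Choose $\vartheta$ with $\tau_0(1+C\vartheta)<1-C\vartheta$. Then $A^1=A^0$, so $\beta^k=\beta^1$ for all $k\ge1$. The first relation in \eqref{eq:lower} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}
We start with the change of variables.

\begin{lemma}\label{lem:shift}
Let $\zeta\sim\mathcal N(0,\sigma^{-2}I_n)$. Let $(\mathcal C_i)$ be a finite family of Borel sets such that no point lies in more than $M$ of them, and let $\phi_i$ be $C^1$ maps from open subsets of $\R^n$ to $\R^n$. Call $z$ \emph{regular} for $i$ if

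(1) $\phi_i$ is defined and $\|\nabla\phi_i\|_F\le1/2$ on the closed ball of radius $2$ about $z$;

(2) $\|\phi_i(z)\|\le1$ and $z-\phi_i(z)\in\mathcal C_i$.

\noindent Then, with probability at least $1-Me^{-t+\sigma^2/2+1/4}$,
\[
\sigma^2\zeta^\top\phi_i(\zeta)-\tr\nabla\phi_i(\zeta)\le t
\]
for every $i$ for which $\zeta$ is regular.
\end{lemma}
\begin{proof}
Let $\mathcal B_i$ be the set of regular points at which the inequality fails. The map $z\mapsto z-\phi_i(z)$ is injective on $\mathcal B_i$. Indeed, two points with the same image are within distance $2$, and then $\|z-z'\|=\|\phi_i(z)-\phi_i(z')\|\le\|z-z'\|/2$. For a matrix $H$ with $\|H\|_F\le1/2$,
\[
\log\det(I-H)\ge-\tr H-\sum_{m\ge2}\|H\|_F^m/m\ge-\tr H-1/4 .
\]
With $\varphi$ the density of $\zeta$, the change of variables formula gives
\[
P(\zeta\in\mathcal C_i)\ge\int_{\mathcal B_i}\varphi(z-\phi_i(z))\det(I-\nabla\phi_i(z))\,dz\ge e^{t-\sigma^2/2-1/4}P(\zeta\in\mathcal B_i).
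\]
Sum over $i$ and use $\sum_iP(\zeta\in\mathcal C_i)\le M$.
\end{proof}

Let $b=0$ in the linear model, and $b=\beta^*|_J/\|\beta^*_J\|^2$ otherwise. By (C3), $\|b\|\le R$ and $\|b\|_1\|\beta^*\|_\infty\le R$. Define
\[
Q=I-\beta^*b^\top,\qquad w_j=e_j-\beta^*_jb,\qquad [v]=\|Qv\|_\infty=\max_j|w_j^\top v| .
\]
The vectors $b$ and $w_j$ are $T$-sparse, $\|w_j\|_1\le1+R$, and $v=Qv+(b^\top v)\beta^*$. In a nonlinear model $Q\beta^*=0$, that is, every $w_j$ is orthogonal to $\beta^*$.

Set $a_k=1+b^\top q(\beta^k)/\gamma_k$. In the linear model $a_k=\bar a_k=1$. In a nonlinear model $b^\top\bar q(\beta^k)=\gamma_k(\bar a_k-1)$. Thus in all cases, by Lemmas~\ref{lem:event}(c) and~\ref{lem:scale},
\begin{equation}\label{eq:a}
|a_k-\bar a_k|\le C(\delta\|h^k\|+1/n),\qquad a_k\in[c,C].
\end{equation}
From now on we use Lemma~\ref{lem:dec} with $a=a_k$, so that $\nu^k=Qq(\beta^k)+\Sigma^{-1}d^*$. Since $[h^k]=[\beta^k-a_k\beta^*]$, the identities \eqref{eq:dec} give
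\begin{equation}\label{eq:apriori}
\|f^k\|_\infty+[h^k]\le C\big(D_k+[q(\beta^k)]\big).
\end{equation}
The next lemma is the main step. Put $\varepsilon=\ell\sqrt{T/n}$, which is small by \eqref{eq:n}.

\begin{lemma}\label{lem:key}
With probability at least $1-C/p$, the iterates of Algorithm~\ref{alg:gap} satisfy $[q(\beta^k)]\le C\varepsilon D_k$ for $0\le k\le N$.
\end{lemma}
\begin{proof}
\textbf{Step 1: a family of directions.}
Fix $k\le N$ and an arbitrary sequence $\mathbf A=(A^0,\dots,A^{k-1})$ of sets of size at most $T$. For a matrix $Y$ and $0\le s\le k$, let
\[
h^s=h(Y,A^{s-1},0),\qquad r^s=\rho(Yh^s),\qquad W_s=W(Yh^s).
\]
Let $G_s$ be the inverse of the $A^{s-1}\times A^{s-1}$ block of $Y^\top W_sY/n$, padded with zeros, and set
\[
V_s=I-W_sYG_sY^\top/n,\qquad M_s=V_sW_s .
\]
Then $0\preceq M_s\preceq W_s\preceq I$, and $W_s-M_s$ has rank at most $T$.

For each finite word $\omega$ in the letters $0,\dots,k-1$, define $g_\omega\in\R^p$ and $u_\omega\in\R^n$ by
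\begin{equation}\label{eq:words}
\begin{aligned}
g_\emptyset&=h^k,& u_\emptyset&=\rho(0)-r^k,\\
g_{s\omega}&=-G_sY^\top W_su_\omega/n,\qquad& u_{s\omega}&=W_s(u_\omega+Yg_{s\omega})=M_su_\omega .
\end{aligned}
\end{equation}
The vector $g_{s\omega}$ is supported on $A^{s-1}$, and $Y^\top u_{s\omega}$ vanishes there. As Step 4 shows, this pair describes how the $s$-th fit responds to a shift of the design along $u_\omega$.

\medskip\noindent
\textbf{Step 2: the random event.}
In this step we do not condition on the event of Lemma~\ref{lem:event}. Fix $w=w_j\ne0$, and put
\[
\sigma^2=w^\top\Sigma^{-1}w\le C,\qquad\zeta=X\Sigma^{-1}w/\sigma^2,\qquad X^\perp=X-\zeta w^\top .
\]
Then $\zeta\sim\mathcal N(0,\sigma^{-2}I_n)$ is independent of $(X^\perp,\rho)$. In the linear model this holds because $\rho$ depends only on the noise. Otherwise it holds because $X\beta^*=X^\perp\beta^*$. Condition on $(X^\perp,\rho)$. We regard functions of $Y=X^\perp+zw^\top$ as functions of $z\in\R^n$, and $\nabla$ denotes the Jacobian in $z$. The point $z=\zeta$ corresponds to $Y=X$.

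A \emph{message} is a list $(m_s,t_s,t_s',t_s'')_{0\le s<k}$ with $m_s\in\{0,\dots,T\}$ and $t_s,t_s',t_s''\in n^{-3}\mathbb Z\cap[-1,1]$. Given $Y$, it determines sets $B^0,\dots,B^{k-1}$ as follows. Start from $B^{-1}=\emptyset$. At step $s$, with $B=B^{s-1}$, compute
\begin{equation}\label{eq:decode}
\begin{gathered}
\tilde h=h(Y,B,t_sw),\qquad\tilde d=Y^\top\rho(Y\tilde h)/n+t_sw,\\
\tilde v=\beta^*+\tilde h+\tau\tilde d+t_s'(I-\Pi_B)\beta^*+t_s''\Sigma\Pi_B\beta^*,\qquad B^s=\Top_{m_s}(\tilde v).
\end{gathered}
\end{equation}
There is no output if some $\tilde h$ is undefined. Let $\mathcal C_{\mathbf A}$ be the set of $z$ at which some message produces $\mathbf A$. For $k=0$ this is $\R^n$. Each message produces at most one sequence, so a point lies in at most $e^{CN\log n}$ of the sets $\mathcal C_{\mathbf A}$.

Let $m_0=\lceil\log n\rceil$ and $\Theta=\{\pm2^{-i}:0\le i\le n\}$. Apply Lemma~\ref{lem:shift}, with index $\mathbf A$ and maps $\theta u_\omega$, for each $j$, each $k\le N$, each word of length $|\omega|\le m_0$ and each $\theta\in\Theta$. There are at most $e^{C\ell}$ such choices. Hence, with probability at least $1-1/p$, for all of them and all $\mathbf A$,
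\begin{equation}\label{eq:event}
\theta\big\{w^\top\Sigma^{-1}X^\top u_\omega-\tr\nabla u_\omega\big\}\le C\ell
\qquad\text{at $Y=X$, whenever $\zeta$ is regular.}
\end{equation}

The rest of the proof is deterministic, on this event and that of Lemma~\ref{lem:event}. We argue by induction on $k$, assuming $[q(\beta^s)]\le D_s$ for $s<k$. Take for $\mathbf A$ the actual active sets. The numbers $D_s$, $\eta_s$ and $\gamma_s$ always refer to the actual run. By \eqref{eq:apriori},
\begin{equation}\label{eq:ind}
\|f^s\|_\infty+[h^s]\le CD_s\qquad\text{at $Y=X$, for }s<k.
\end{equation}

\medskip\noindent
\textbf{Step 3: derivatives.}
Let $\|z-\zeta\|\le2$, so that Lemma~\ref{lem:root} applies to $Y$. Then $\|G_s\|$, $\|V_s\|$ and $\|h^s\|$ are at most $C$, and $\|YG_s\|$ and $\|r^s\|$ are at most $C\sqrt n$. Differentiating \eqref{eq:root} gives
\[
\nabla h^s=G_s\{w\,r^{s\top}-(w^\top h^s)Y^\top W_s\}/n,\qquad
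\nabla(Yh^s)=(w^\top h^s)V_s^\top+YG_sw\,r^{s\top}/n .
\]
In particular $\|\nabla h^k\|\le C/\sqrt n$. By Lemma~\ref{lem:root}(iii), $\|h^k\|\le C\sqrt TD_k$ on the whole ball. Since $\|M_s\|\le1$, every word satisfies
\begin{equation}\label{eq:l2}
\|u_\omega\|\le C\sqrt{nT}D_k,\qquad\|g_\omega\|\le C\sqrt TD_k .
\end{equation}
Next, $\nabla u_\emptyset=W_k\nabla(Yh^k)$. Differentiate $u_{s\omega}=W_s(u_\omega+Yg_{s\omega})$ and $(Y^\top u_{s\omega})_{A^{s-1}}=0$, and eliminate $\nabla g_{s\omega}$. This yields
\begin{equation}\label{eq:jac}
\nabla u_\emptyset=(w^\top g_\emptyset)M_k+E_\emptyset,\qquad
\nabla u_{s\omega}=(w^\top g_{s\omega})M_s+M_s\nabla u_\omega+E_{s\omega},
\end{equation}
where $E_\emptyset=W_kYG_kw\,r^{k\top}/n$ has rank at most one and norm at most $C$, and
\[
E_{s\omega}=V_s\,\Gamma\,\nabla(Yh^s)-W_sYG_sw\,u_{s\omega}^\top/n .
\]
Here $\Gamma$ is diagonal, with entries $\psi'''((X\beta^*+Yh^s)_i)\,(u_\omega+Yg_{s\omega})_i$. We have $\|\Gamma\|_F\le C\sqrt{nT}D_k$ and $\|\Gamma\|_{\tr}\le\sqrt n\|\Gamma\|_F$. The second term of $\nabla(Yh^s)$ has rank at most one and norm at most $C$. Therefore
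\begin{equation}\label{eq:E}
\|E_{s\omega}\|_F\le C\sqrt{nT}D_k,\qquad
\|E_{s\omega}\|_{\tr}\le C\big(\sqrt n\,|w^\top h^s|+1\big)\sqrt{nT}D_k .
\end{equation}
Induction on $|\omega|$ in \eqref{eq:jac} now gives, on the whole ball,
\begin{equation}\label{eq:frob}
\|\nabla u_\omega\|_F\le C(|\omega|+1)\sqrt{nT}D_k .
\end{equation}

From now on $h^s$, $r^s$, $W_s$, $G_s$, $g_\omega$ and $u_\omega$ denote their values at $Y=X$. Define
\[
q_\emptyset=\gamma_kg_\emptyset-\Sigma^{-1}X^\top u_\emptyset/n=q(\beta^k),\qquad
q_{s\omega}=\gamma_sg_{s\omega}-\Sigma^{-1}X^\top u_{s\omega}/n .
\]
The support properties noted after \eqref{eq:words} give, as in Lemma~\ref{lem:dec},
\begin{equation}\label{eq:gq}
\gamma_sg_{s\omega}=(I-\Pi_s)q_{s\omega},\qquad X^\top u_{s\omega}/n=-\Sigma\Pi_sq_{s\omega}.
\end{equation}
By \eqref{eq:l2} and Lemma~\ref{lem:event}(a),
\begin{equation}\label{eq:crude}
[g_\omega]+[q_\omega]+|b^\top q_\omega|\le C\sqrt TD_k .
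\end{equation}

Put $\kappa_s=1+\sqrt TD_s$, so that $\eta_s=\kappa_sD_s/\sqrt{nT}$. Let $\Lambda\ge3$ be a constant to be chosen; the constants $C$ below do not depend on it. Define weights by $\pi_\emptyset=1$ and $\pi_{s\omega}=\Lambda\kappa_s\pi_\omega$, and let
\[
F=\max\Big\{D_k,\ \sup_\omega\frac{[g_\omega]+[q_\omega]}{\pi_\omega}\Big\}.
\]
By \eqref{eq:crude}, $F\le C\sqrt TD_k$. Words longer than $m_0$ have $\pi_\omega\ge n$, so they contribute at most $CD_k$ to the supremum.

\medskip\noindent
\textbf{Step 4: the active sets can be recovered after a shift.}
Fix $w=w_j\ne0$ and $|\omega|\le m_0$. For a small constant $c_1$, let
\[
\theta_0=\frac{c_1}{\Lambda\sqrt{nT}\,\pi_\omega F}.
\]
Since $\lambda\le D_s\le C$, for large $n$ we have $2^{-n}\le\theta_0\le1$. Take $\theta\in\Theta$, of either sign, with $\theta_0/2\le|\theta|\le\theta_0$. We claim that $\zeta$ is regular for $\mathbf A$ and the map $\theta u_\omega$. By \eqref{eq:l2}, \eqref{eq:frob} and $\pi_\omega\ge|\omega|+1$, we have $\varrho:=\|\theta u_\omega\|\le Cc_1$, and $\|\theta\nabla u_\omega\|_F\le Cc_1$ on the ball. It remains to find a message that produces $\mathbf A$ from
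\[
Y=X-\theta u_\omega w^\top .
\]

Suppose that $B^{s-1}=A^{s-1}$ for some $s<k$. Write $\mu=w^\top h^s$, so that $|\mu|\le CD_s$ by \eqref{eq:ind}. Ignoring the grid for the moment, choose
\[
m_s=T_s,\qquad t_s=\theta u_\omega^\top r^s/n,\qquad
t_s'=\mu\theta\,b^\top q_{s\omega}/\gamma_s,\qquad t_s''=\tau\mu\theta\,b^\top q_{s\omega}.
\]
By \eqref{eq:crude}, the last three numbers are at most $Cc_1/\sqrt n\le\lambda/2$ in absolute value. In particular $\tilde h$ exists, by Lemma~\ref{lem:root}. The choice of $t_s$ gives, for every $h$,
\begin{equation}\label{eq:tilt}
Y^\top\rho(Yh)/n+t_sw=d^s+Y^\top\{\rho(Yh)-\rho(Xh^s)\}/n .
\end{equation}
We have $Yh^s-Xh^s=-\mu\theta u_\omega$, and $d^s$ vanishes on $A^{s-1}$. So at $h=h^s$, the restriction of \eqref{eq:tilt} to $A^{s-1}$ has norm at most $C|\mu|\varrho/\sqrt n$. By Lemma~\ref{lem:root}(i), the vector $\Delta=\tilde h-h^s$, which is supported on $A^{s-1}$, satisfies
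\[
\|\Delta\|\le C|\mu|\varrho/\sqrt n,\qquad\|Y\tilde h-Xh^s\|=\|Y\Delta-\mu\theta u_\omega\|\le C|\mu|\varrho .
\]

Now take $h=\tilde h$ in \eqref{eq:tilt} and expand $\rho$ to first order. In the norm $\|\cdot\|_{2,T}$, the Taylor remainder contributes at most $C\mu^2\varrho^2/\sqrt n$. Replacing $Y^\top$ by $X^\top$ and $Y\Delta$ by $X\Delta$ contributes at most $C|\mu|\varrho^2/n$. Since $D_s\ge n^{-1/2}$,
\[
\tilde d-d^s=X^\top W_s(\mu\theta u_\omega-X\Delta)/n+e,\qquad
\|e\|_{2,T}\le C\varrho^2D_s^2/\sqrt n\le Cc_1\eta_s .
\]
The left side vanishes on $A^{s-1}$. Hence
\[
\Delta=-\mu\theta g_{s\omega}+G_se,\qquad
\tilde d-d^s=\mu\theta X^\top u_{s\omega}/n+e-X^\top W_sXG_se/n .
\]
The terms containing $e$ have sup-norm at most $C\|e\|_{2,T}$. By \eqref{eq:gq},
\[
\big\|\beta^*+\tilde h+\tau\tilde d-v^s+\mu\theta P_sq_{s\omega}\big\|_\infty\le Cc_1\eta_s .
\]
The last two terms of $\tilde v$ in \eqref{eq:decode} add up to $\mu\theta(b^\top q_{s\omega})P_s\beta^*$. Therefore
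\[
\|\tilde v-v^s\|_\infty\le C|\mu\theta|\,[q_{s\omega}]+Cc_1\eta_s
\le CD_s\theta_0\,\Lambda\kappa_s\pi_\omega F+Cc_1\eta_s\le Cc_1\eta_s .
\]

By Lemma~\ref{lem:root}(i), $\tilde v$ is $C$-Lipschitz in $(t_s,t_s',t_s'')$ for the sup-norm. Rounding to the grid thus changes it by at most $Cn^{-3}$, whereas $\eta_s\ge n^{-3/2}$. For small $c_1$ and large $n$ we obtain $\|\tilde v-v^s\|_\infty<\eta_s/2$, and Lemma~\ref{lem:gap}(i) gives $B^s=A^s$. Induction on $s$ proves the claim.

Applying \eqref{eq:event} with both signs of $\theta$, we conclude that
\begin{equation}\label{eq:stein}
\frac1n\big|w^\top\Sigma^{-1}X^\top u_\omega-\tr\nabla u_\omega\big|\le\frac{C\ell}{n\theta_0}\le C\Lambda\varepsilon\,\pi_\omega F,\qquad|\omega|\le m_0 .
\end{equation}

\medskip\noindent
\textbf{Step 5: closing the recursion.}
By \eqref{eq:ind} and \eqref{eq:E}, $\|E_{s\omega}\|_{\tr}/n\le C\kappa_sD_k$ at $Y=X$. We claim that, for large $\Lambda$, all words satisfy
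\begin{equation}\label{eq:nuc}
\|\nabla u_\omega\|_{\tr}/n\le2\pi_\omega F .
\end{equation}
For the empty word, \eqref{eq:jac} gives the bound $F+C/n\le2F$. If \eqref{eq:nuc} holds for $\omega$, then
\[
\|\nabla u_{s\omega}\|_{\tr}/n\le\pi_{s\omega}F+2\pi_\omega F+C\kappa_sF\le(1+C/\Lambda)\pi_{s\omega}F,
\]
which proves \eqref{eq:nuc}.

Take traces in \eqref{eq:jac}, and use $|\tr M_s/n-\gamma_s|\le T/n\le\varepsilon$ and $1/n\le\varepsilon F$. We obtain
\begin{align*}
|\tr\nabla u_\emptyset/n-\gamma_kw^\top g_\emptyset|&\le C\varepsilon F,\\
|\tr\nabla u_{s\omega}/n-\gamma_sw^\top g_{s\omega}|&\le(\varepsilon+C/\Lambda)\pi_{s\omega}F .
\end{align*}
Combine these bounds with \eqref{eq:stein} and maximize over $w=w_j$. For $|s\omega|\le m_0$,
\begin{equation}\label{eq:qbound}
[q_\emptyset]\le C\Lambda\varepsilon F,\qquad[q_{s\omega}]\le C(\Lambda\varepsilon+1/\Lambda)\pi_{s\omega}F .
\end{equation}

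By \eqref{eq:apriori}, $[g_\emptyset]\le C(D_k+[q_\emptyset])$. By \eqref{eq:gq},
\[
\gamma_sg_{s\omega}=(I-\Pi_s)Qq_{s\omega}+(b^\top q_{s\omega})(\beta^*-f^s).
\]
Either $b=0$ or $Q\beta^*=0$. So \eqref{eq:ind} and \eqref{eq:crude} give
\[
[g_{s\omega}]\le C[q_{s\omega}]+C\sqrt TD_kD_s\le C[q_{s\omega}]+C\pi_{s\omega}F/\Lambda .
\]
Together with the bound for long words, these estimates show that
\[
F\le CD_k+C(\Lambda\varepsilon+1/\Lambda)F .
\]
Choose $\Lambda$ large, and then $C_0$ large, so that the last coefficient is at most $1/2$. As $F$ is finite, $F\le CD_k$. By \eqref{eq:qbound}, $[q(\beta^k)]\le C\Lambda\varepsilon D_k\le D_k$. The constants do not depend on $k$, so the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:key}, $\|\nu^k\|_\infty\le C(\varepsilon D_k+\lambda)$. Since $\varepsilon$ is small, the second identity in \eqref{eq:dec} gives
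\begin{equation}\label{eq:Df}
D_k\le C(\|f^k\|_\infty+\lambda),\qquad\|\nu^k\|_\infty\le C(\varepsilon\|f^k\|_\infty+\lambda).
\end{equation}

We next bound the discarded scores by Lemma~\ref{lem:gap}(ii). Let $\alpha=(T/n)^{1/4}$. If $\alpha\sqrt TD_k\le1$, take $m=T$ and note that $T\eta_k=\alpha^2D_k(1+\sqrt TD_k)\le2\alpha D_k$. Otherwise take $m=\lfloor(\alpha D_k)^{-2}\rfloor<T$. Then $|v^k|_{(m+1)}\le C\alpha D_k$ by the second bound in \eqref{eq:order}. Also $\eta_k\le2D_k^2/\sqrt n$, so $m\eta_k\le2/\sqrt T\le2\alpha D_k$. In both cases, by \eqref{eq:hf}, \eqref{eq:order} and \eqref{eq:Df},
\[
\max_{j\notin A^k}|v^k_j|\le|v^k|_{(T+1)}+C\alpha D_k\le C\big(\sqrt{K/T}+\alpha\big)\|f^k\|_\infty+C\lambda .
\]

Thus \eqref{eq:unroll} applies with $\epsilon=C(\sqrt{K/T}+\alpha+\varepsilon)$ and $z_s=C\lambda$, and gives
\[
\|f^k\|_\infty\le C\xi^k\|\beta^*\|_\infty+C\lambda .
\]
Part (i) follows from \eqref{eq:dec}, \eqref{eq:a} and \eqref{eq:Df}.

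For $k\ge C\log n$ we have $\|f^k\|_\infty\le C\lambda$, so $\|h^k\|\le C\delta$ by \eqref{eq:hf}. In a nonlinear model $\|\beta^*\|\ge1/R$, and Lemma~\ref{lem:scale} and \eqref{eq:a} give $|a_k-1|\le C(\lambda+\delta^2)$. Together with part (i) and $\|\beta^*\|_\infty\le R$, this proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{th:supp}}\label{app:supp}
\begin{proof}
For large $C_1$, Theorem~\ref{th:main}(i) gives $\|\beta^k-a_k\beta^*\|_\infty\le t$ and $a_k\ge3/C_1$. If $|\beta^k_j|>t$, then $\beta^*_j$ is nonzero and has the sign of $\beta^k_j$. If $|\beta^*_j|\ge C_1t$, then $|\beta^k_j|\ge2t>t$. When this holds for every $j\in A^*$, we have $\widehat A=A^*$, and the refit is the oracle estimator.
\end{proof}

\end{document}
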